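\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\Pref}{\mathsf{Pref}}
\newcommand{\Safe}{\mathsf{Safe}}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\TP}{\mathsf{TP}}
\newcommand{\PiTwo}{\mathbf{\Pi}^0_2}
\newcommand{\SigmaTwo}{\mathbf{\Sigma}^0_2}
\newcommand{\co}{\mathsf{c}}
\newcommand{\eps}{\varepsilon}

\title{When Counting Steps Suffices\\ in Finitely Branching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
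\maketitle

\begin{abstract}
We determine the objectives for which a step counter is enough memory to win deterministic turn-based games on finitely branching arenas with countably many colours. Bose, Ibsen-Jensen, Purser, Totzke and Vandenhove (CONCUR 2024) proved that it is enough for every prefix-independent objective that is a countable intersection of open, step-monotonic objectives.

We replace this sufficient condition by exact ones. Step-counter strategies suffice for an arbitrary objective if and only if each of its compact subsets lies in one of its closed, step-monotonic subsets. For $\PiTwo$ objectives that are prefix-independent, or merely invariant under changing finitely many letters, the condition of Bose et al.\ is necessary as well as sufficient, and a step counter suffices for one player if and only if it suffices for the other. This duality fails without the invariance assumption, fails just above the second level of the Borel hierarchy, and, with infinitely many colours, fails when one bit is added to the counter. For prefix-independent objectives given by deterministic B\"uchi automata, the condition is decidable in polynomial time.
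\end{abstract}

\section{Introduction}

In a game on a graph, two players build an infinite path in an edge-coloured \emph{arena}, and Player~1 wins if the resulting sequence of colours belongs to a given \emph{objective}. In reactive synthesis, Player~1 stands for a system and Player~2 for its environment. A winning strategy is then a correct controller, and the information that it has to store is a measure of its cost.

\subparagraph*{Strategy complexity}
The objectives for which Player~1 needs no memory are the subject of several characterisations. Ohlmann~\cite{Ohl23} describes them by monotone universal graphs, assuming a neutral colour. Ohlmann and Skrzypczak~\cite{OS26} derive from this an automata-theoretic description in the prefix-independent $\SigmaTwo$ case. There are decidable criteria for deterministic B\"uchi automata~\cite{BCRV22} and for all $\omega$-regular objectives~\cite{CO26}. Strategies with a bounded number of memory states are studied in~\cite{CO25}, and in~\cite{BFRV23,CFH24} for objectives on the first level of the Borel hierarchy.

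\subparagraph*{Step counters}
On infinite arenas, many quantitative objectives need infinite memory. A \emph{step-counter} (or \emph{Markov}) strategy uses a very restricted form of it: each move is a function of the current vertex and the time. The main general result on such strategies in deterministic games is due to Bose, Ibsen-Jensen, Purser, Totzke and Vandenhove~\cite[Theorem~16]{BIPTV24}. They call an objective \emph{step-monotonic} if the sets of winning continuations of any two equally long words are comparable under inclusion. They prove that step-counter strategies suffice over finitely branching arenas for every prefix-independent objective $O$ such that
\begin{equation}\label{eq:star}
O \text{ is a countable intersection of open, step-monotonic objectives.}\tag{$\ast$}
\end{equation}
Examples are non-negative $\limsup$ mean payoff ($\overline{\MP}_{\ge0}$) and infinite $\limsup$ total payoff ($\overline{\TP}_{=+\infty}$).

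This theorem gives no information when \eqref{eq:star} fails, and in particular none outside $\PiTwo$. Yet there are objectives of higher complexity that need no memory at all~\cite{COV24}. To our knowledge, no exact condition for step counters was known beyond the first level of the Borel hierarchy.

\subparagraph*{Our contributions}
All results concern finitely branching arenas and a countable set of colours. Table~\ref{tab} compares them with~\cite{BIPTV24}.
\begin{itemize}
\item Step-counter strategies suffice for an objective $O$ if and only if every compact $K\subseteq O$ satisfies $K\subseteq M\subseteq O$ for some closed, step-monotonic $M$ (Theorem~\ref{thm:general}). Here $O$ need not be Borel or prefix-independent, and need not have a neutral colour. The proof adapts Ohlmann's structuration technique~\cite{Ohl23}, which we apply to odd and even steps in two separate passes.

\item Our main result, Theorem~\ref{thm:main}, concerns $\PiTwo$ objectives that are invariant under changing finitely many letters. These \emph{tail} objectives include the prefix-independent ones. For them, three properties are equivalent: step counters suffice for Player~1; condition \eqref{eq:star} holds; step counters suffice for Player~2. We thus obtain the theorem of Bose et al.\ under a weaker hypothesis, its converse, and a characterisation for tail $\SigmaTwo$ objectives. For prefix-independent $\PiTwo$ objectives with a neutral colour, a step counter suffices for Player~1 exactly when Player~2 needs no memory (Corollary~\ref{cor:neutral}).

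\item The equivalence between the two players fails for general $\PiTwo$ objectives, for prefix-independent unions of a $\PiTwo$ and a $\SigmaTwo$ objective, and, with infinitely many colours, for a step counter with one extra bit (Lemmas~\ref{lem:lb1}--\ref{lem:lb3}).

\item For a prefix-independent objective given by a deterministic B\"uchi automaton, sufficiency of step counters is decidable in polynomial time, and insufficiency always shows on a finite arena (Theorem~\ref{thm:regular}).
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{3.9cm}|p{3.2cm}|p{6.9cm}}
Objective $O$ & Bose et al.~\cite{BIPTV24} & This paper\\\hline\hline
Arbitrary & necessary condition for uniform SC & SC $\Leftrightarrow$ compact subsets extend to closed, step-monotonic subsets (Theorem~\ref{thm:general})\\\hline
Tail, in $\PiTwo$ & $(\ast)\Rightarrow$ SC, if prefix-independent & SC $\Leftrightarrow(\ast)\Leftrightarrow$ SC for the complement (Theorem~\ref{thm:main})\\\hline
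Tail, in $\SigmaTwo$ & & SC $\Leftrightarrow$ the complement satisfies $(\ast)$ (Theorem~\ref{thm:main})\\\hline
Prefix-independent, deterministic B\"uchi & & SC is decidable in polynomial time (Theorem~\ref{thm:regular})
\end{tabular}
\caption{\emph{SC} means that step-counter strategies suffice over finitely branching arenas.}
\label{tab}
\end{table}

\subparagraph*{Structure}
Section~\ref{sec:prelim} fixes notation and recalls two lemmas. Section~\ref{sec:lb} gives the counterexamples. Section~\ref{sec:general} treats arbitrary objectives, Section~\ref{sec:tail} proves the main result, and Section~\ref{sec:regular} gives the decision procedure. Two arguments for the counterexamples are completed in the appendix.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{BIPTV24}. Fix a non-empty, at most countable set $C$ of \emph{colours}. For a set $X$ of finite or infinite words, $\Pref(X)$ is the set of finite prefixes of its elements, and $u^{-1}X=\{w\mid uw\in X\}$. For a prefix-closed $P\subseteq C^*$, we let $[P]$ be the set of infinite words whose finite prefixes all lie in $P$.

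\subparagraph*{Games}
An \emph{arena} consists of a set of vertices $V=V_1\uplus V_2$ and a set of edges $E\subseteq V\times C\times V$. Player~$i$ chooses the next edge at the vertices of $V_i$. \emph{All arenas in this paper are finitely branching}: each vertex has a finite, non-zero number of outgoing edges. \emph{Histories} and \emph{plays} are finite and infinite paths, and $\col$ maps them to their colour sequences.

An \emph{objective} is a set $O\subseteq C^\omega$, and $O^\co$ is its complement. It is \emph{prefix-independent} if $u^{-1}O=O$ for all $u\in C^*$. It is a \emph{tail} objective if $u^{-1}O=u'^{-1}O$ whenever $|u|=|u'|$. The first property implies the second, and both are preserved by complementation.

\subparagraph*{Strategies}
A \emph{strategy} $\sigma$ of Player~1 assigns an outgoing edge to each history ending in $V_1$. Given an initial vertex $v_0$, the histories and plays from $v_0$ that follow $\sigma$ are called \emph{$\sigma$-histories} and \emph{$\sigma$-plays}. The strategy \emph{wins} $O$ from $v_0$ if the colour sequence of every $\sigma$-play is in $O$.

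A strategy is \emph{memoryless} if its move depends only on the last vertex. It is a \emph{step-counter strategy} if its move depends only on the last vertex and the length of the history. A \emph{step-counter and finite-memory strategy} may also consult a state from a finite set, which is updated from the old state, the step count and the edge just taken. A \emph{$1$-bit strategy} has two such states and never uses the step count.

Strategies of some kind \emph{suffice for $O$} if, in every arena and from every vertex from which Player~1 can win $O$, she can do so with a strategy of that kind. Exchanging $V_1$ and $V_2$ shows that sufficiency for $O^\co$ is the same as sufficiency for Player~2 in games with objective $O$. For prefix-independent objectives, step-counter strategies that win from different vertices can be merged into one~\cite[Appendix~C]{BIPTV24}, so in that case our results also describe \emph{uniform} sufficiency.

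\subparagraph*{Topology of objectives}
The \emph{closed} objectives are those of the form $[P]$, and the \emph{open} ones are their complements. A closed objective is \emph{compact} if it has finitely many prefixes of each length. By K\H{o}nig's lemma, the colour sequences of the plays from a vertex form a compact set, and so do those of the $\sigma$-plays. The class $\PiTwo$ consists of the countable intersections of open objectives, and $\SigmaTwo$ of their complements. A history $h$ \emph{already satisfies} $O$ if $\col(h)C^\omega\subseteq O$. The next lemma is another consequence of K\H{o}nig's lemma.

\begin{lemma}[{\cite[Lemma~13]{BIPTV24}}]\label{lem:konig}
If $\sigma$ wins an open objective $O$ from $v_0$, then for all large enough $k$, every $\sigma$-history of length $k$ already satisfies $O$.
\end{lemma}

\subparagraph*{Step-monotonicity}
Let $X\subseteq C^\omega$, or let $X\subseteq C^N$ for some $N$. Write $u\preceq_X u'$ if $u^{-1}X\subseteq u'^{-1}X$, and compare histories through their colours. This preorder is preserved by appending the same word on both sides. The set $X$ is \emph{step-monotonic} if any two words of equal length are comparable. An objective is step-monotonic if and only if its complement is. If $M$ is closed and step-monotonic, then so is $uM$ for every $u\in C^*$.

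We obtain step-counter strategies in the following way. Fix $\sigma$ and $v_0$. For each pair $(v,n)$ such that some $\sigma$-history of length $n$ ends in $v$, choose one of these finitely many histories as a \emph{representative} $h_{v,n}$. The resulting \emph{folding} of $\sigma$ is the step-counter strategy $\tau$ that plays $\sigma(h_{v,n})$ at vertex $v\in V_1$ and step $n$, and plays arbitrarily where $h_{v,n}$ is undefined. Let $e_1e_2\cdots$ be a $\tau$-play through the vertices $v_0,v_1,\dots$. By induction on $n$, the history $g_n=h_{v_n,n}$ is defined, and
\begin{equation}\label{eq:fold}
g_ne_{n+1}\text{ is a $\sigma$-history with the same length and last vertex as }g_{n+1}.
\end{equation}

\begin{lemma}[{after \cite[Lemma~14]{BIPTV24}}]\label{lem:fold}
If $O$ is step-monotonic and all representatives are chosen $\preceq_O$-least, then $g_n\preceq_O e_1\cdots e_n$ for every $\tau$-play and every $n$.
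\end{lemma}
\begin{proof}
This is trivial for $n=0$. By \eqref{eq:fold} and induction, $g_{n+1}\preceq_O g_ne_{n+1}\preceq_O e_1\cdots e_{n+1}$.
\end{proof}

\section{Lower bounds}\label{sec:lb}

We first show that the two players can have very different needs as soon as one leaves the setting of Theorem~\ref{thm:main}. For non-empty words $x,x',y,y'$ with $|x|=|x'|$, let $\A(x,x';y,y')$ be the following finite arena. From the initial vertex $s$, Player~2 chooses a path coloured $x$ or $x'$ to a vertex $t$. From $t$, Player~1 chooses a path coloured $y$ or $y'$ back to $s$. In this arena, a step-counter strategy produces a sequence of answers that does not depend on the choices of Player~2.

\begin{lemma}\label{lem:lb1}
There is a $\PiTwo$ objective $O$ such that memoryless strategies suffice for $O^\co$, but step-counter strategies do not suffice for $O$.
\end{lemma}
\begin{proof}
Let $C=\{a,b,c,d\}$. Let $O$ require that every $d$ has a $c$ somewhere before it, and that infinitely many letters belong to $\{a,d\}$. In $\A(a,c;b,d)$, Player~1 wins by answering $a$ with $b$ and $c$ with $d$. A fixed sequence of answers loses against $a^\omega$ if it contains a $d$, and against $c^\omega$ otherwise. The memoryless strategies for $O^\co$ are built in Appendix~\ref{app}.
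\end{proof}

\begin{lemma}\label{lem:lb2}
There is a prefix-independent union $O$ of a $\PiTwo$ and a $\SigmaTwo$ objective such that memoryless strategies suffice for $O^\co$, but step-counter strategies do not suffice for $O$.
\end{lemma}
\begin{proof}
Let $C=\{a,b,c\}$. Let $O$ require that $a$ and $b$ both occur infinitely often or both occur finitely often. Then $O^\co$ is a Rabin objective, and memoryless strategies suffice for all Rabin objectives~\cite{Kla94,Zie98}. In $\A(a,c;b,c)$, Player~1 wins $O$ by answering $a$ with $b$ and $c$ with $c$. A fixed sequence of answers loses against $c^\omega$ if it contains infinitely many $b$, and against $a^\omega$ otherwise.
\end{proof}

The third example is a prefix-independent variant of one that Casares and Ohlmann use to separate models of memory~\cite{CO25}.

\begin{lemma}\label{lem:lb3}
For $C=\N$, there is a prefix-independent $\PiTwo$ objective $O$ such that $1$-bit strategies suffice for $O^\co$, but step-counter and finite-memory strategies do not suffice for $O$.
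\end{lemma}
\begin{proof}
Let $O$ require infinitely many \emph{repeats}, that is, letters equal to the preceding letter. Consider the acyclic arena whose round $i\ge1$ has three steps: an edge coloured $0$, a choice of Player~2 among parallel edges coloured $1,\dots,i$, and the same choice for Player~1. She wins by copying. A strategy with a step counter and $k$ states has at most $k$ possible answers in each round, so Player~2 can prevent repeats in all rounds $i>k$. The $1$-bit strategies for $O^\co$ are built in Appendix~\ref{app}.
\end{proof}

\section{Arbitrary objectives}\label{sec:general}

We show that whenever step counters suffice, every win can be obtained by enforcing a step-monotonic safety condition.

\begin{theorem}\label{thm:general}
Let $O\subseteq C^\omega$ be any objective. Step-counter strategies suffice for $O$ over finitely branching arenas if and only if, for every compact $K\subseteq O$, there is a closed, step-monotonic $M$ with $K\subseteq M\subseteq O$.
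\end{theorem}

We represent compact sets by graphs. A \emph{layered graph} $G$ has pairwise disjoint finite \emph{layers} $L_0=\{r\},L_1,L_2,\dots$. Each $p\in L_n$ has a finite, non-empty set $\out(p)\subseteq C\times L_{n+1}$ that lists its outgoing edges. Let $\Lang(p)$ be the set of colour sequences of infinite paths from $p$, and let $\Lang(G)=\Lang(r)$, which is compact. Layer $n$ is \emph{nested} if the sets $\out(p)$, for $p\in L_n$, form a chain under inclusion.

If all layers are nested, then $\Lang(G)$ is step-monotonic. Indeed, the sets $\Lang(p)$, for $p\in L_n$, then form a finite chain. For $|u|=n$, the set $u^{-1}\Lang(G)$ is a union of some of them, so it is empty or belongs to the chain.

To make layers nested, we let Player~2 offer a set from which Player~1 must pick an element. This idea is due to Ohlmann~\cite[Section~3.3]{Ohl23}, who labels the extra moves with a neutral colour. We have no such colour, so we merge the offer and the answer with two consecutive moves of the graph. As a result, we can only treat every other layer at once.

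\begin{lemma}\label{lem:nest}
Assume that step-counter strategies suffice for $O$. Let $G$ be a layered graph with $\Lang(G)\subseteq O$, and let $I\subseteq\{1,2,\dots\}$ contain no two consecutive integers. One can enlarge the sets $\out(p)$ in the layers $n\in I$, leaving the others unchanged, so that the layers $n\in I$ become nested and the new graph $G'$ satisfies $\Lang(G')\subseteq O$.
\end{lemma}
\begin{proof}
For $n\in I$, let $X_n=\bigcup_{p\in L_n}\out(p)$. We build an arena in levels. For $n\notin I$, level $n$ is $L_n$ and belongs to Player~2. For $n\in I$, level $n$ consists of the non-empty sets $S\subseteq X_n$ and belongs to Player~1. The edges are:
\begin{itemize}
\item $(q,c,p)$, for $q\in L_n$ with $n,n+1\notin I$ and $(c,p)\in\out(q)$;
\item $(q,c,S)$, for $n\in I$, $q\in L_{n-1}$ and $S\subseteq X_n$, if there is $(c,p)\in\out(q)$ with $\out(p)\cap S\neq\emptyset$;
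\item $(S,d,p')$, for $(d,p')\in S$.
\end{itemize}
Every vertex has a finite, non-zero number of outgoing edges.

Player~1 wins $O$ from $r$. After an edge $(q,c,S)$, she takes a vertex $p$ witnessing this edge and plays an element $(d,p')$ of $\out(p)\cap S$. Replacing each $S$ by the corresponding $p$ turns the play into a path of $G$ with the same colours.

She therefore has a winning step-counter strategy. A vertex $S\subseteq X_n$ can only be visited at step $n$, so this strategy makes a single choice $f(S)\in S$ there. For each $n\in I$, enumerate $X_n$ as $x_1,\dots,x_t$ by setting
\[
S_1=X_n,\qquad x_i=f(S_i),\qquad S_{i+1}=S_i\setminus\{x_i\}.
\]
Thus $S_i=\{x_i,\dots,x_t\}$. For $p\in L_n$, let $j(p)$ be the largest $j$ with $x_j\in\out(p)$. In $G'$, give $p$ the outgoing edges $\{x_1,\dots,x_{j(p)}\}$. These sets contain the old ones and form a chain.

Consider an infinite path of $G'$ from $r$. For $n\in I$, let $q\xrightarrow{c}p\xrightarrow{d}p'$ be its part around layer $n$. The first edge belongs to $G$, since $n-1\notin I$. For the second, $(d,p')=x_i$ for some $i\le j(p)$. Then $x_{j(p)}\in\out(p)\cap S_i$, so $(q,c,S_i)$ is an edge of the arena, and $f(S_i)=(d,p')$. Replacing $p$ by $S_i$ in every layer $n\in I$ gives a play that follows $f$ and has the same colours. These colours therefore form a word of $O$.
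\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Assume that step-counter strategies suffice, and let $K\subseteq O$ be compact. If $K$ is empty, take $M=\emptyset$. Otherwise, the tree of prefixes of $K$ is a layered graph $G$ with $\Lang(G)=K$. Apply Lemma~\ref{lem:nest} to $G$ with the odd integers, and then to the resulting graph with the positive even integers. The second application does not change the sets $\out(p)$ in odd layers, so these layers stay nested. Layer $0$ has one vertex. Hence all layers of the final graph $G''$ are nested, and $M=\Lang(G'')$ is as required.

Conversely, assume the condition, and let $\sigma$ win $O$ from $v_0$. Apply the condition to the set $K$ of colour sequences of $\sigma$-plays, obtaining $M$. Let $\tau$ be the folding of $\sigma$ with $\preceq_M$-least representatives. Along a $\tau$-play $e_1e_2\cdots$, we have $\col(g_n)\in\Pref(K)\subseteq\Pref(M)$. By Lemma~\ref{lem:fold}, $\col(e_1\cdots e_n)\in\Pref(M)$ for all $n$. Since $M$ is closed, the colour sequence of the play is in $M\subseteq O$.
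\end{proof}

\section{Tail $\PiTwo$ objectives}\label{sec:tail}

Theorem~\ref{thm:general} approximates $O$ from inside, one compact set at a time. Condition~\eqref{eq:star} approximates it from outside, by a single countable family. For tail $\PiTwo$ objectives, the two kinds of approximation are equivalent.

\begin{theorem}\label{thm:main}
Let $C$ be at most countable and let $O\subseteq C^\omega$ be a tail objective in $\PiTwo$. The following are equivalent.
\begin{enumerate}
\item[(a)] Step-counter strategies suffice for $O$ over finitely branching arenas.
\item[(b)] $O$ is a countable intersection of open, step-monotonic objectives.
\item[(c)] Step-counter strategies suffice for $O^\co$ over finitely branching arenas.
\end{enumerate}
\end{theorem}

We prove one implication in each of the next three lemmas. In all three, $O$ is a tail objective and $O^\co=\bigcup_{m\in\N}F_m$ with each $F_m$ closed.

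The first implication is the converse of~\cite[Theorem~16]{BIPTV24}. Assuming that (b) fails, we build a compact subset of $O$ as an infinite product of finite blocks. Each block forces any step-monotonic superset to follow a losing word a little further. The proof starts with the usual kernel construction of descriptive set theory~\cite{Kec95}.

\begin{lemma}\label{lem:ab}
Condition (a) implies condition (b).
\end{lemma}
\begin{proof}
Call a set \emph{small} if it is covered by countably many closed, step-monotonic subsets of $O^\co$. Countable unions of small sets are small, and (b) says that $O^\co$ is small. Assume that (a) holds and (b) fails. Then one of the sets $F_m$, which we call $F$, is not small. Let
\[
T=\{u\in C^*\mid F\cap uC^\omega\text{ is not small}\}.
\]
This set is prefix-closed and contains the empty word. Since $F$ is closed, $[T]\subseteq F$. Since $C$ is countable, $F\setminus[T]$ is small, and every word of $T$ has a one-letter extension in $T$.

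Enumerate $T$ as $t_1,t_2,\dots$. Choose finite sets $C_1\subseteq C_2\subseteq\cdots$ with union $C$ such that each of $t_1,\dots,t_N$ can be extended within $T$ by $N$ letters from $C_N$. Let $D_N$ be the finite set of words of length $N$ over $C_N$.

\begin{claim}
Let $u\in T$ and let $B$ be closed with $uB\subseteq O^\co$. For all large enough $N$, every step-monotonic set $Y$ with $D_N\setminus\Pref(B)\subseteq Y\subseteq D_N$ contains a word $y$ such that $uy\in T$.
\end{claim}

\emph{Proof of the claim.}
Suppose that there is a counterexample $Y_N$ for infinitely many $N$, and let $Z_N=D_N\setminus Y_N$. Then $Z_N\subseteq\Pref(B)$, and $Z_N$ contains every $y\in D_N$ with $uy\in T$. Moreover, $Z_N$ is step-monotonic: for a word $x$ over $C_N$ of length at most $N$, we have $x^{-1}Z_N=(C_N)^{N-|x|}\setminus x^{-1}Y_N$, and $x^{-1}Z_N$ is empty for all other $x$.

As $C^*$ is countable, we can restrict $N$ to an infinite set along which, for each $x\in C^*$, the truth value of ``$x\in\Pref(Z_N)$'' is eventually constant. Let $P$ be the set of $x$ for which it is eventually true. Then $P$ is prefix-closed and $P\subseteq\Pref(B)$, so $[P]\subseteq B$. If $ux\in T$, then for all large $N$ the word $x$ is a prefix of some $y\in D_N$ with $uy\in T$, by the choice of the sets $C_N$. Hence $x\in P$. This gives
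\[
[T]\cap uC^\omega\ \subseteq\ u[P]\ \subseteq\ uB\ \subseteq\ O^\co .
\]

The set $[P]$ is step-monotonic. Otherwise, there would be finite words $x,x',a,a'$ with $|x|=|x'|$ such that $xa,x'a'\in P$ and $xa',x'a\notin P$. For some $N$, the same four statements hold with $\Pref(Z_N)$ in place of $P$. Take $b,b'$ with $xab,x'a'b'\in Z_N$. Then $x'ab\notin Z_N$ and $xa'b'\notin Z_N$, which contradicts the step-monotonicity of $Z_N$.

So $u[P]$ is small. Together with $F\setminus[T]$, it covers $F\cap uC^\omega$. This contradicts $u\in T$ and proves the claim.

\medskip
\emph{A compact subset of $O$.}
We define finite sets $U_m$, each consisting of words of one length. Let $U_0$ contain only the empty word. Given $U_m$, let
\[
B_m=\bigcup_{x\in U_m}x^{-1}F_m .
\]
This set is closed. Since $O$ is a tail objective, $uB_m\subseteq O^\co$ for every $u\in U_m$. Choose $N_m\ge1$ such that the conclusion of the claim holds for $N=N_m$, $B=B_m$ and each of the finitely many $u\in U_m\cap T$. Set
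\[
W_m=D_{N_m}\setminus\Pref(B_m),\qquad U_{m+1}=U_mD_{N_m}.
\]
Let $K_m=W_mW_{m+1}W_{m+2}\cdots$, which is compact. For every $m$, a word of $K_0$ has the form $xyw$ with $x\in U_m$ and $y\in W_m$. Then $yw\notin B_m$, so $xyw\notin F_m$. Hence $K_0\subseteq O$. By (a) and Theorem~\ref{thm:general}, there is a closed, step-monotonic $M$ with $K_0\subseteq M\subseteq O$.

\medskip
\emph{A losing word in $M$.}
We build words $u_m\in U_m\cap T$, each a proper prefix of the next, such that $u_mK_m\subseteq M$. Let $u_0$ be empty. Given $u_m$, consider
\[
Y=\{y\in D_{N_m}\mid u_m\,y\,K_{m+1}\subseteq M\}.
\]
We have $W_m\subseteq Y$, since $K_m=W_mK_{m+1}$. If $x,x'$ are equally long words over $C_{N_m}$ and $u_mx\preceq_M u_mx'$, then $x^{-1}Y\subseteq x'^{-1}Y$. Thus $Y$ is step-monotonic, because $M$ is. The claim gives $y\in Y$ with $u_my\in T$, and we set $u_{m+1}=u_my$.

No $W_m$ is empty, as otherwise the empty set would be a counterexample to the claim for $u_m$. So no $K_m$ is empty, and $u_m\in\Pref(M)$ for all $m$. The limit of the words $u_m$ therefore lies in the closed set $M\subseteq O$. It also lies in $[T]\subseteq F\subseteq O^\co$, a contradiction.
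\end{proof}

The second implication uses ordinal ranks, in the same way as the proofs that memoryless strategies suffice for countable unions of suitable $\SigmaTwo$ objectives~\cite{Ohl23,OS26}.

\begin{lemma}\label{lem:bc}
Condition (b) implies condition (c).
\end{lemma}
\begin{proof}
Write $O^\co=\bigcup_{m\in\N}M_m$ with each $M_m$ closed and step-monotonic. Let $\sigma$ win $O^\co$ from $v_0$. Below, a history counts as an extension of itself.

Every non-empty set $H$ of $\sigma$-histories contains a history $h$ for which there is an $m$ such that all extensions of $h$ in $H$ have their colours in $\Pref(M_m)$. Otherwise, we could choose $h_0,h_1,\dots$ in $H$, each extending the previous one, with $\col(h_m)\notin\Pref(M_m)$. A $\sigma$-play extending all of them would lie in no $M_m$.

We rank the $\sigma$-histories by transfinite induction. At stage $\xi$, apply this observation to the set of histories that are still unranked, obtaining $h$ and $m$. Give rank $\xi$ to all unranked extensions of $h$, and put $M^\xi=M_m$. Every $\sigma$-history eventually gets a rank. Ranks do not increase under extension, and a history of rank $\xi$ has its colours in $\Pref(M^\xi)$.

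For each pair $(v,n)$, take the $\sigma$-histories of length $n$ ending in $v$ that have the least rank $\xi$, and choose a $\preceq_{M^\xi}$-least one as representative. Let $e_1e_2\cdots$ be a play of the resulting folding. By \eqref{eq:fold},
\[
\rk(g_{n+1})\le\rk(g_ne_{n+1})\le\rk(g_n).
\]
From some index $k$ on, all these ranks are equal to one ordinal $\xi$. Let $M=M^\xi$. For $n\ge k$, the choice of representatives gives $g_{n+1}\preceq_M g_ne_{n+1}$, so $g_n\preceq_M g_ke_{k+1}\cdots e_n$ by induction. As $\col(g_n)\in\Pref(M)$ and $M$ is closed, $\col(g_ke_{k+1}e_{k+2}\cdots)\in M\subseteq O^\co$. This word differs from $\col(e_1e_2\cdots)$ only in its first $k$ letters. Since $O^\co$ is a tail objective, the folding wins.
\end{proof}

The last implication combines Theorem~\ref{thm:general} with the ``bubble'' construction of~\cite[Theorem~16]{BIPTV24}. We include that construction in order to check that it needs only the tail property.

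\begin{lemma}\label{lem:ca}
Condition (c) implies condition (a).
\end{lemma}
\begin{proof}
Let $\sigma_0$ win $O$ from $v_0$, and let $\Omega$ be the compact set of colour sequences of all plays from $v_0$. Each $F_m\cap\Omega$ is a compact subset of $O^\co$. By (c) and Theorem~\ref{thm:general}, it lies in a closed, step-monotonic subset of $O^\co$. Let $O_m$ be the complement of that subset. Then $O_m$ is open and step-monotonic, $O\subseteq O_m$, and $\Omega\cap\bigcap_mO_m\subseteq O$.

Say that $\sigma$ is \emph{clocked up to $k$} if its moves after $\sigma$-histories of length less than $k$ depend only on the last vertex and the length. We construct integers $0=k_0<k_1<\cdots$ and strategies $\sigma_m$ that win $O$ from $v_0$ and are clocked up to $k_m$.

Given $\sigma_m$, Lemma~\ref{lem:konig} yields $k_{m+1}>k_m$ such that all $\sigma_m$-histories of length $k_{m+1}$ already satisfy $O_m$. Let $\tau$ be the folding of $\sigma_m$ with $\preceq_{O_m}$-least representatives. The strategy $\sigma_{m+1}$ follows $\tau$ for $k_{m+1}$ steps. If it is then at $v$, it continues as $\sigma_m$ would after $h_{v,k_{m+1}}$. It is clocked up to $k_{m+1}$ and has three further properties.
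\begin{itemize}
\item It wins $O$, since each of its plays agrees with a $\sigma_m$-play after the first $k_{m+1}$ steps.
\item It has the same histories as $\sigma_m$ up to length $k_m$, since $\sigma_m$ is clocked up to $k_m$.
\item Its histories of length $k_{m+1}$ already satisfy $O_m$, by Lemma~\ref{lem:fold}.
\end{itemize}
Hence there is a step-counter strategy that, for every $m$, has the same histories as $\sigma_m$ up to length $k_m$. The colour sequences of its plays lie in $\Omega\cap\bigcap_mO_m\subseteq O$.
\end{proof}

This proves Theorem~\ref{thm:main}. Since (b) is preserved by countable intersections, we get two closure properties.

\begin{corollary}
The tail $\PiTwo$ objectives for which step-counter strategies suffice are closed under countable intersections. The tail $\SigmaTwo$ objectives for which they suffice are closed under countable unions.
\end{corollary}

\begin{example}
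After negating the weights, the complements of $\overline{\MP}_{\ge0}$ and $\overline{\TP}_{=+\infty}$ become positive $\liminf$ mean payoff and total payoff bounded from below. Memoryless strategies suffice for both~\cite{OS26}. By Theorem~\ref{thm:main}, these memoryless bounds imply the step-counter bounds of~\cite[Corollary~17]{BIPTV24} for the other player.

For a tail example, let $C=\mathbb{Q}$, let $\TP(w_{\le n})$ be the sum of the first $n$ letters of $w$, and let $\varphi>0$ be any function tending to infinity. The objective $\limsup_n\TP(w_{\le n})/\varphi(n)\ge1$ is a tail objective, though it is not prefix-independent for $\varphi(n)=2^n$. It is the intersection over $m\ge1$ of the open sets
\[
\{w\mid \exists n\ge m,\ \TP(w_{\le n})\ge(1-1/m)\,\varphi(n)\}.
\]
These are step-monotonic: among words of one length, those containing a witness $n$ are greatest, and the others are ordered by their sums. Hence step counters suffice for both players.
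\end{example}

Call $\eps\in C$ \emph{neutral} for $O$ if $c_1c_2\cdots\in O$ is equivalent to $\eps^{n_1}c_1\eps^{n_2}c_2\cdots\in O$ for all $c_i\in C$ and $n_i\in\N$. For instance, $0$ is neutral for $\overline{\TP}_{=+\infty}$.

\begin{corollary}\label{cor:neutral}
Let $O$ be a prefix-independent $\PiTwo$ objective with a neutral colour. Over finitely branching arenas, step-counter strategies suffice for $O$ if and only if memoryless strategies suffice for $O^\co$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, we only need to show that if step counters suffice for $O^\co$, then so do memoryless strategies. We may assume $O^\co\neq\emptyset$.

First, $\eps^\omega\in O^\co$. Suppose not, and take any word $c_1c_2\cdots$. For all $u$ and $m$, the word $u\eps^\omega$ is outside the closed set $F_m$, so $u\eps^n\notin\Pref(F_m)$ for some $n$. We can thus choose $n_1,n_2,\dots$ in turn so that $\eps^{n_1}c_1\eps^{n_2}c_2\cdots$ avoids every $F_m$. By neutrality, $c_1c_2\cdots\in O$. This contradicts $O^\co\neq\emptyset$.

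Now let Player~1 win $O^\co$ from $v_0$ in some arena. For each vertex $v$, redirect all edges entering $v$ to a new vertex $\hat v$ of Player~2, which has an $\eps$-loop and an $\eps$-edge to $v$. Player~1 wins from $\hat v_0$, by neutrality and because $C^*\eps^\omega\subseteq O^\co$. Let $f$ be a winning step-counter strategy. By finite branching, each $v\in V_1$ has an edge $\sigma(v)$ that $f$ selects at infinitely many steps. By waiting at the new vertices, Player~2 can turn any $\sigma$-play of the original arena into a play that follows $f$. By neutrality, the memoryless strategy $\sigma$ wins.
\end{proof}

\section{Regular $\PiTwo$ objectives}\label{sec:regular}

Let $C$ be finite. The $\omega$-regular objectives in $\PiTwo$ are exactly those recognised by deterministic B\"uchi automata~\cite{Lan69}. Fix such an automaton for a prefix-independent objective $O$. We take it to be complete, with all states reachable and with acceptance on transitions. We first reduce it, along the lines of the minimal presentations of sofic shifts~\cite{LM95} and of history-deterministic co-B\"uchi automata~\cite{AK22}.

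Delete the accepting transitions. Keep only the strongly connected components that contain a cycle, with their internal transitions. Let $\Safe(q)$ be the set of finite words $x$ labelling a path from $q$, and write $q\cdot x$ for the end of that path. For a component $X$, let $\Safe(X)=\bigcup_{q\in X}\Safe(q)$. As $X$ is finite, $[\Safe(X)]=\bigcup_{q\in X}[\Safe(q)]$. We have
\begin{equation}\label{eq:comp}
O^\co=\bigcup_X C^*\,[\Safe(X)].
\end{equation}
Indeed, a rejecting run eventually stays in one component. The reverse inclusion holds because all states are reachable and $O$ is prefix-independent.

Next, discard components $X$, one at a time, as long as $\Safe(X)\subseteq\Safe(X')$ for another remaining component $X'$. Finally, merge the states of each component that have the same set $\Safe(q)$. Both operations preserve \eqref{eq:comp}. We call the result the \emph{reduced graph}.

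\begin{theorem}\label{thm:regular}
Let $O$ be a prefix-independent objective given by a deterministic B\"uchi automaton. The following are equivalent, and can be tested in polynomial time.
\begin{enumerate}
\item Step-counter strategies suffice for $O$ over finitely branching arenas.
\item Step-counter strategies suffice for $O$ over finite arenas.
\item For every state $q$ of the reduced graph and all $x,x'\in\Safe(q)$ with $|x|=|x'|$, the sets $\Safe(q\cdot x)$ and $\Safe(q\cdot x')$ are comparable under inclusion.
\end{enumerate}
\end{theorem}
\begin{proof}
If 3 holds, every $[\Safe(q)]$ is closed and step-monotonic. By \eqref{eq:comp}, $O^\co$ is the union of the countably many sets $u[\Safe(q)]$, so 1 follows from Theorem~\ref{thm:main}. Clearly 1 implies 2.

Suppose that 3 fails for $q,x,x'$, with $q$ in component $X$. Pick $y\in\Safe(q\cdot x)\setminus\Safe(q\cdot x')$ and $y'\in\Safe(q\cdot x')\setminus\Safe(q\cdot x)$. By strong connectivity, we can extend them so that $q\cdot xy=q\cdot x'y'=q$.

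Let $R(z)$ be the set of endpoints of all paths labelled $z$ in the reduced graph. We construct $z$ with $q\cdot z=q$ and $R(z)=\{q\}$. By strong connectivity, some $z\in\Safe(X)$ has, for each other component $X'$, a factor outside $\Safe(X')$. Then $\emptyset\ne R(z)\subseteq X$. While $R(z)$ has two states, append a word that can be read from exactly one of them. This makes $R(z)$ smaller and keeps it non-empty. Once $R(z)$ is a singleton, extend a path labelled $z$ at both ends to a cycle on $q$, and replace $z$ by the label of this cycle.

Now $zxy$ and $zx'y'$ label cycles on $q$, while $zxy'$ and $zx'y$ label no path. By \eqref{eq:comp}, Player~1 wins $\A(zx,zx';y,y')$ by answering $zx$ with $y'$ and $zx'$ with $y$. Against a fixed sequence of answers, Player~2 plays $zx$ before each $y$ and $zx'$ before each $y'$, and the play is in $[\Safe(q)]\subseteq O^\co$. So 2 fails.

It remains to bound the running time. The inclusions $\Safe(p)\subseteq\Safe(p')$, and the pairs $(q\cdot x,q\cdot x')$ with $|x|=|x'|$, are computed by reachability in graphs on pairs of states. To compare components, we use that $\Safe(X)\subseteq\Safe(X')$ if and only if $\Safe(p)\subseteq\Safe(p')$ for some $p\in X$ and $p'\in X'$. The latter implies the former, since each word of $\Safe(X)$ is a suffix of a word of $\Safe(p)$. For the converse, take $z\in\Safe(X)$ whose paths have the fewest endpoints in $X'$. There is at least one such endpoint $p'$, and there is an endpoint $p$ in $X$. Appending a word of $\Safe(p)\setminus\Safe(p')$ to $z$ would contradict minimality.
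\end{proof}

\begin{example}
Let $O$ require infinitely many repeats, as in Lemma~\ref{lem:lb3}. Over $\{a,b\}$, the reduced graph is a cycle labelled $ab$, so step counters suffice for both players. Memoryless strategies do not suffice for $O^\co=C^*(ab)^\omega$, as one vertex with two loops shows. Hence Corollary~\ref{cor:neutral} needs the neutral colour. Over $\{a,b,c\}$, the states of the reduced graph record the last letter. Condition~3 fails from state $c$ with $x=a$ and $x'=b$, so step counters suffice for neither player.
\end{example}

\section{Conclusion}

We characterised the objectives for which step-counter strategies suffice over finitely branching arenas. For tail $\PiTwo$ objectives, the characterisation reduces to the condition of Bose et al.\ and is the same for both players. We have not characterised the objectives for which a step counter with additional finite memory suffices. Lemma~\ref{lem:lb3} shows that, with infinitely many colours, such a characterisation cannot be symmetric between the players. We also leave open whether the condition of Theorem~\ref{thm:general} is decidable for all $\omega$-regular objectives.

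\appendix
\section{Missing proofs for Section~\ref{sec:lb}}\label{app}

\begin{proof}[End of the proof of Lemma~\ref{lem:lb1}]
Let $Q$ be the co-B\"uchi objective ``finitely many letters from $\{a,d\}$''. A word is in $O^\co$ if it is in $Q$ or has a $d$ with no earlier $c$. In a co-B\"uchi game, one memoryless strategy wins from the whole winning region~\cite{Zie98}. Let $W$ be the winning region for $Q$ and let $\sigma_W$ be such a strategy. Its plays from $W$ stay in $W$, and it wins $O^\co$ from $W$.

Let Player~1 win $O^\co$ from $v_0\notin W$. Redirect all $d$-edges and all edges entering $W$ to a sink with a $b$-loop. Redirect the remaining $c$-edges to a sink with an $a$-loop. Her winning strategy never leads to the second sink: in the original arena, it would then have to win $Q$ from a vertex outside $W$. Its plays that reach no sink contain no $d$, so they are in $Q$. She therefore wins $Q$ from $v_0$ in the new arena, with a memoryless strategy $\sigma'$.

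In the original arena, play $\sigma_W$ on $W$ and $\sigma'$ elsewhere. A resulting play sees a $d$ with no earlier $c$, or enters $W$, or uses no redirected edge. In the last two cases it is in $Q$. In all cases it is in $O^\co$.
\end{proof}

\begin{proof}[End of the proof of Lemma~\ref{lem:lb3}]
Let $\sigma$ win $O^\co$ from $v_0$. No $\sigma$-play has infinitely many repeats, so the relation ``$h'$ extends $h$ and has more repeats'' is well-founded on $\sigma$-histories. Its rank function $\mu$ satisfies $\mu(he)\le\mu(h)$, with strict inequality when $e$ is a repeat.

The \emph{type} of a history is the pair $(v,c)$ of its last vertex and last colour, with $c=\bot$ for the empty history. For each type of a $\sigma$-history, let $\mu(v,c)$ be the least rank of a $\sigma$-history of that type. If $v\in V_1$, let $e(v,c)$ be the move of $\sigma$ after a history attaining this rank. Let $e_v=e(v,c)$ for some $c$ that minimises $\mu(v,c)$, and let $d_v$ be the colour of $e_v$.

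After a history of type $(v,c)$ with $v\in V_1$, the new strategy plays $e_v$ if $c\ne d_v$, and $e(v,d_v)$ otherwise. Whether $c=d_v$ is determined by the last edge, so one bit is enough. If $c\neq d_v$, the move is not a repeat, and it leads to a type whose value is at most $\min_{c'}\mu(v,c')\le\mu(v,c)$. If $c=d_v$, or if $v\in V_2$, the next edge extends a $\sigma$-history attaining $\mu(v,c)$ to another $\sigma$-history. By induction, the value $\mu(v,c)$ is defined all along a play, never increases, and decreases at each repeat. Hence there are finitely many repeats.
\end{proof}

\end{document}
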